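# On the Limits of the Tradeoff between ℓ₂ Adversarial Robustness and Distribution Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training protects a model against small changes of its input, but it can make the model depend more on spurious features. In a Gaussian model with one core and one spurious attribute, Wang, Pan and Wang found exceptions to this tradeoff for $\ell_\infty$ perturbations and none for $\ell_2$, and suggested that two attributes are representative of the general case. We show that with four attributes, isotropic noise and unlimited data, $\ell_2$ adversarial training can raise worst-group accuracy from nearly 0 to nearly 1. Four is the smallest possible number. With three attributes, worst-group accuracy never exceeds the larger of its clean value and $1/2$, and the supremum of the gain in balanced accuracy is exactly $1/4$. For any number of attributes, we bound both gains using the core separability $m_1$ and the largest spurious separability $m_*$. A complete reversal requires $m_*/\sqrt{m_1}\to\infty$, and the balanced gain is $O(m_*/m_1)$. Explicit constructions show that both scales are sharp.

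## 1 Introduction

A reliable classifier should withstand adversarial perturbations. It should also remain accurate on groups in which a correlation seen during training fails. These goals can conflict: Moayeri, Banihashem and Feizi [1] found that adversarial training, particularly in the $\ell_2$ norm, increases reliance on spurious features.

Wang, Pan and Wang [2] examined this conflict in a Gaussian model with $N$ binary attributes. They replace adversarial training by a two-stage proxy and compute its group accuracies for $N=2$. With isotropic noise, their evaluations show gains under $\ell_\infty$ perturbations but not under $\ell_2$ perturbations, and they attribute the isolated $\ell_2$ gains in their experiments to noise. They also remark that the two-attribute insights extend to larger $N$.

We ask how far the $\ell_2$ tradeoff extends in this model. Every group has the same spherical noise and the attack set is a sphere, so the attack lowers all margins of all classifiers by the same amount. It affects training only by changing which groups account for the errors. We show that this is enough to reverse the tradeoff, and we determine the number of attributes and the separability that a reversal needs.

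- We construct a four-attribute instance on which $\ell_2$ perturbations take worst-group accuracy from nearly 0 to nearly 1. The result holds for exact adversarial training, for the proxy of [2], and for the logistic loss.
- We prove that fewer attributes cannot do this, and that the sharp bound on the balanced gain with three attributes is $1/4$.
- We give bounds that hold for every number of attributes, dimension and budget, together with matching constructions. A complete reversal can occur even when the core feature is far more separable than each spurious feature.

## 2 Related Work

**Spurious correlation with several attributes.** The data model and the colinearity of its clean optimal classifier are due to Wang and Wang [3]. Li et al. [4] observed that mitigating one shortcut can amplify another. Alavi [5] studies interventions on subsets of shortcuts in a linear model. Our training procedure has no information about which features are spurious.

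**Adversarial training in linear models.** For two balanced spherical Gaussian classes, the clean optimal classifier is also optimally $\ell_2$-robust [6]. Under $\ell_\infty$ attacks, adversarial training can discard weak features [7]. The analysis in [1] reduces adversarial linear regression to a convex program and measures spurious reliance numerically. The closest work is [2]. Our results do not contradict its two-attribute computations, but they limit the extrapolation to more attributes.

**Techniques.** Lemma 2 adapts the convex-hull duality of maximum-margin classifiers [8]. The proof of Lemma 4 inverts a two-spin Ising model, a type of calculation familiar from the inverse Ising problem [9]. The proof of Lemma 6 uses the leave-one-out idea of the cavity method [10] together with exponential tilting.

## 3 Distribution Robustness under ℓ₂ Perturbations

### 3.1 Overview

We first describe the optimal classifiers, and then treat four attributes, at most three attributes, and arbitrarily many. All proofs are in the appendix. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Psi(u)=\Phi(-u)$. The symbols $C$, $c_0$ and $K_0$ denote positive absolute constants, and $C$ may change from line to line.

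### 3.2 Data Modeling

We use the model of [2, 3] with identity covariance. The label $y$ is uniform on $\{\pm1\}$. A *group* is a sign vector $s=(s_1,\dots,s_N)$, independent of $y$, where $s_n=1$ means that attribute $n$ agrees with the label. The core attribute has $s_1=1$. The other signs are independent, with $\mathbb P(s_n=1)=\zeta_n\in(1/2,1)$. We call attribute $n$ *flipped* if $s_n=-1$.

Let $r_s$ be the probability of group $s$. Given $y$ and $s$, the features $z$ satisfy
$$yz\sim\mathcal N(x_s,I),\qquad x_s=(s_1\mu_1,\dots,s_N\mu_N),$$
where the $\mu_n$ are nonzero vectors of arbitrary dimensions. Put
$$m_n=\|\mu_n\|^2,\qquad m_*=\max_{n\ge2}m_n,\qquad L_n=\tfrac12\log\frac{\zeta_n}{1-\zeta_n}.$$
The number $m_n$ is the *separability* of feature $n$.

For a unit vector $w$, the classifier $\operatorname{sign}(w^\top z)$ has accuracy $\Phi(w^\top x_s)$ on unperturbed data from group $s$. Its worst-group margin, worst-group accuracy and balanced accuracy are
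$$\gamma(w)=\min_s w^\top x_s,\qquad W(w)=\Phi(\gamma(w)),\qquad B(w)=2^{1-N}\sum_s\Phi(w^\top x_s).$$

### 3.3 Adversarial Training and Its Two-stage Proxy

The training error under the strongest $\ell_2$ attack of budget $\epsilon$ is
$$F_\epsilon(w)=\sum_s r_s\Psi(w^\top x_s-\epsilon).$$
Exact adversarial training returns a minimizer $w_\epsilon$ of $F_\epsilon$ on the unit sphere. In particular, $w_0$ is the clean classifier.

The proxy of [2] retrains on the data $z-\epsilon yw_0$. It returns a unit minimizer $w^{\mathrm P}_\epsilon$ of $w\mapsto F_{\epsilon w^\top w_0}(w)$.

These objectives are not convex. All statements below hold for every choice of global minimizers.

### 3.4 Optimal Linear Classifiers

The colinearity found in [3] persists under attack.

**Lemma 1 (Colinearity).** *Let $\epsilon\ge0$, and let $\nu$ be the distribution on groups with $\nu_s\propto r_s\varphi(w_\epsilon^\top x_s-\epsilon)$. Then*
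$$w_\epsilon=\frac{(c_1\mu_1,\dots,c_N\mu_N)}{R},\qquad c_n=\mathbb E_\nu s_n,\qquad R^2=\sum_n c_n^2m_n,$$
*where $c_1=1$ and $0<c_n<1$ for $n\ge2$.*

A feature is therefore discounted according to how often it is flipped on the robust decision boundary. Our constructions also need to identify global minimizers. The next lemma does so when two sets of groups dominate the error.

**Lemma 2 (Locating the minimizers).** *Let $O_1,O_2$ be nonempty sets of groups, with $r_s$ constant on each. Let $\pi_i$ be the probability of $O_i$ and $\bar x_i$ the average of $x_s$ over $O_i$. For $p\in(0,1)$ put*
$$v=p\bar x_1+(1-p)\bar x_2,\qquad R=\|v\|,\qquad \hat w=v/R,\qquad u_i=\hat w^\top\bar x_i-\epsilon.$$
*Suppose that $0\le\epsilon\le R/4$ and $u_1,u_2\ge R/2$. Suppose also that $\Gamma\ge0$ satisfies $\Gamma+\log|O_i|\le R^2/16$ for $i=1,2$, and*
$$F_\epsilon(\hat w)\le T:=e^\Gamma\min_i\pi_i\Psi(u_i).$$
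*Then every unit $w$ with $F_\epsilon(w)\le T$, including $w_\epsilon$, satisfies $\|w-\hat w\|\le\sqrt{8\Gamma}/R$. Moreover,*
$$\|w_\epsilon^{\mathrm P}-\hat w\|\le 2\sqrt{8\Gamma}/R+2\sqrt{\epsilon/R}\,\|\hat w-w_0\|.$$

### 3.5 Four Attributes

**Theorem 3 (Complete reversal).** *For every $\delta>0$ there is an instance with four scalar features, and a budget $0<\epsilon\le\delta\sqrt{m_1}$, such that*
$$W(w_0)\le\delta,\qquad W(w_\epsilon)\ge1-\delta,\qquad W(w_\epsilon^{\mathrm P})\ge1-\delta.$$
*The first two inequalities also hold for the normalized minimizers of the logistic risk $\mathbb E\log(1+e^{\epsilon\|v\|-yv^\top z})$ at budgets $0$ and $\epsilon$.*

The balanced accuracy on this instance rises from at most $7/8+\delta$ to at least $1-\delta$. Section 4 describes the instance.

### 3.6 At Most Three Attributes

For $N=3$, let $\alpha=c_2m_2/m_1$ and $\beta=c_3m_3/m_1$. These are the contributions of the spurious features to the margin of $w_0$, relative to the core feature. Let $\alpha',\beta'$ be the same quantities for $w_\epsilon$.

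**Lemma 4 (Exchange of weight).** *Let $N=3$ and $\epsilon>0$, and suppose that $\alpha',\beta'<1$. If $\beta'<\beta$, then*
$$\beta<\alpha<\alpha'\qquad\text{and}\qquad(1-\beta'/\beta)(1-\beta')\le\alpha'(\alpha'-\alpha).$$
*The same holds with the two spurious attributes exchanged.*

Only the smaller contribution can shrink, and the larger one must then grow. This rules out a reversal.

**Theorem 5 (Limits with few attributes).** *For every instance and budget:*

*(a) If $N\in\{2,3\}$, then $W(w_\epsilon)\le\max\{W(w_0),1/2\}$.*

*(b) If $N=3$, then $B(w_\epsilon)-B(w_0)<1/4$.*

### 3.7 Any Number of Attributes

The coefficients satisfy an analogue of the two-attribute fixed-point equation in [2], with an error that does not grow with $N$.

**Lemma 6 (Fixed-point equation).** *In the notation of Lemma 1, for each $n\ge2$,*
$$L_n=\operatorname{artanh}c_n+c_nm_n\Big(1-\frac\epsilon R+\theta_n\Big),\qquad|\theta_n|\le C\,\frac{m_*}{m_1}.$$

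Without $\theta_n$, an attack would increase every spurious coefficient. The size of this term therefore controls the possible gains.

**Theorem 7 (Upper bounds on the gain).** *For every instance and budget,*
$$\gamma(w_\epsilon)\le\max\{\gamma(w_0),0\}+C\,\frac{m_*}{\sqrt{m_1}},\qquad B(w_\epsilon)\le B(w_0)+C\,\frac{m_*}{m_1}.$$

**Theorem 8 (Matching lower bounds).**

*(a) For every $K\ge K_0$ there are instances with arbitrarily large $m_1$, with $m_*\le K\sqrt{m_1}$ and a budget $\epsilon\le K$, such that*
$$\gamma(w_0)\le-c_0K,\qquad\gamma(w_\epsilon)\ge c_0K,\qquad\gamma(w_\epsilon^{\mathrm P})\ge c_0K.$$

*(b) For every $\rho\in(0,1]$ there is an instance with $m_*\le\rho m_1$ and a budget such that $B(w_\epsilon)-B(w_0)\ge c_0\rho$.*

*(c) For $N=3$, the gain $B(w_\epsilon)-B(w_0)$ can be arbitrarily close to $1/4$.*

**Implication (Two scales of separability).** If $m_*\ll\sqrt{m_1}$, both inequalities of Theorem 7 have vanishing error terms, however many attributes there are. If $\sqrt{m_1}\ll m_*\ll m_1$, the balanced gain still vanishes, but worst-group accuracy can move from nearly 0 to nearly 1.

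## 4 A Worked Example

Take scalar features with $(m_1,\dots,m_4)=t^2(11,15,10,10)$ and $(1-\zeta_n)/\zeta_n=e^{-t^2q_n/2}$, where $t$ is large. Let $O_1$ be the group with only attribute 2 flipped. Let $O_2$ consist of the two groups with only attribute 3 or only attribute 4 flipped.

The vector $\hat w(p)$ of Lemma 2 has coefficients $(1,1-2p,p,p)$. Its margins are $tV_s(p)$, where
$$V_s(p)=\frac{11+15(1-2p)s_2+10p(s_3+s_4)}{\varrho(p)},\qquad\varrho(p)^2=26-60p+80p^2.$$
At budget $t\bar\epsilon$, group $s$ contributes $\exp(-t^2E_s/2+O(\log t))$ to the training error, where
$$E_s=\sum_{n:\,s_n=-1}q_n+(V_s(p)-\bar\epsilon)_+^2.\tag{1}$$

At $p=2/5$ we have $\varrho^2=74/5$. Choosing $\varrho^2(q_2,q_3,q_4)=(200,260,260)$ and $\bar\epsilon=0$ gives the following values.

| Flipped attributes | $\varrho V_s$ | $\varrho^2\sum q_n$ | $\varrho^2E_s$ |
|---|---|---|---|
| none | 22 | 0 | 484 |
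| {2} | 16 | 200 | **456** |
| {3} or {4} | 14 | 260 | **456** |
| {2,3} or {2,4} | 8 | 460 | 524 |
| {3,4} | 6 | 520 | 556 |
| {2,3,4} | 0 | 720 | 720 |

The sets $O_1$ and $O_2$ dominate the error, and the mean of the worst group lies on the decision boundary. An attack multiplies the error of $O_1$ by a larger factor than that of $O_2$, because $O_1$ has the larger margin. Training responds by increasing $p$. The contribution of feature 2 then falls at rate 30, while those of features 3 and 4 each rise at rate 10, so the worst group gains margin. Appendix A.3 places the clean solution just below $p=2/5$ and the robust solution just above it.

## 5 Discussion

With three or more spurious attributes, an $\ell_2$ attack can move the training errors between groups in a way that lowers the total reliance on spurious features. Neither anisotropic noise nor limited data is needed. Feature separability governs the size of the effect, which supports the emphasis placed on it in [2], but the relevant scale differs between balanced and worst-group accuracy.

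**Broader Impact.** A benchmark with one or two spurious attributes can miss effects that appear with three. With many attributes, balanced accuracy can also conceal a complete change in the worst group.

**Limitations.** The results concern population-optimal linear classifiers with isotropic noise. The upper bounds are proved for exact adversarial training with the 0–1 loss. The constructions use large separabilities and extremely rare groups, so they establish what is possible and say little about what is typical. We do not determine whether the balanced gain can exceed $1/4$ when $N\ge4$.

## A Appendix

Auxiliary symbols are local to each proof, and $G$ denotes an independent standard normal variable. We use two forms of the Berry–Esseen theorem. Let $Y_j$ be independent centered variables with total variance $\sigma^2>0$, and put
$$\Delta(x)=\Big|\mathbb P\Big(\sum_j Y_j\le\sigma x\Big)-\Phi(x)\Big|.$$
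By [11] and [12] respectively,
$$\Delta(x)\le\frac{\sum_j\mathbb E|Y_j|^3}{\sigma^3},\qquad\Delta(x)\le\frac{C\sum_j\mathbb E|Y_j|^3}{\sigma^3(1+|x|)^3}.\tag{2}$$

### A.1 Proof of Lemma 1

The gradient of $F_\epsilon$ at $w_\epsilon$ is a negative multiple of $\mathbb E_\nu x_s=(c_n\mu_n)_n$. This vector is nonzero because $c_1=1$. The Lagrange condition gives $w_\epsilon=\pm(c_n\mu_n)_n/R$.

Suppose block $n$ of $w_\epsilon$ had negative inner product with $\mu_n$. Negating that block would strictly reduce $F_\epsilon$, since $s_n$ is independent of the other signs and $\mathbb P(s_n=1)>1/2$. Hence the overall sign is positive and every $c_n\ge0$.

Let $n\ge2$. If $c_n=0$, the margins do not depend on $s_n$, so $c_n=2\zeta_n-1>0$, a contradiction. Finally, $c_n<1$ because $\nu$ gives every group positive mass. ∎

### A.2 Proof of Lemma 2

Since $\varphi(u)\ge u\Psi(u)$,
$$\Psi(x)\ge e^{x(x'-x)}\Psi(x')\qquad(0\le x\le x').\tag{3}$$
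Let $w$ be a unit vector and $\xi$ a real number with $F_\xi(w)\le T$. For $s\in O_i$,
$$\Psi(w^\top x_s-\xi)\le|O_i|e^\Gamma\Psi(u_i)\le e^{R^2/16}\Psi(R/2)\le\Psi(R/4).$$
So $w^\top x_s-\xi\ge R/4$ throughout $O_i$.

The function $\Psi$ is convex on $[0,\infty)$, so Jensen's inequality gives $\Psi(w^\top\bar x_i-\xi)\le e^\Gamma\Psi(u_i)$. By (3),
$$w^\top\bar x_i-\xi\ge u_i-4\Gamma/R.$$
Averaging with weights $p$ and $1-p$ gives $Rw^\top\hat w-\xi\ge R-\epsilon-4\Gamma/R$. Equivalently,
$$\|w-\hat w\|^2\le2(\epsilon-\xi)/R+8\Gamma/R^2.\tag{4}$$
Taking $\xi=\epsilon$ proves the first claim.

For $w=w_\epsilon^{\mathrm P}$, take $\xi=\epsilon w^\top w_0$. Optimality gives $F_\xi(w)\le F_{\epsilon\hat w^\top w_0}(\hat w)\le F_\epsilon(\hat w)\le T$. Since $2(\epsilon-\xi)=\epsilon\|w-w_0\|^2$, inequality (4) yields
$$\|w-\hat w\|\le\sqrt{\epsilon/R}\,\big(\|w-\hat w\|+\|\hat w-w_0\|\big)+\sqrt{8\Gamma}/R.$$
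Rearranging with $\sqrt{\epsilon/R}\le1/2$ proves the second claim. ∎

### A.3 Proof of Theorem 3

**Parameters.** Use the family of Section 4. On $O_1$ and $O_2$, the values of $V_s$ are $V_1=(50p-4)/\varrho$ and $V_2=(26-30p)/\varrho$. Let
$$D(p)=V_1^2-V_2^2=\frac{(80p-30)(20p+22)}{\varrho(p)^2}.$$
At $p=2/5$, this is positive and has logarithmic derivative $40+2/3-10/37>0$.

Fix a small $\eta>0$, put $p_\pm=2/5\pm\eta$, and set
$$q_2=\frac{500}{37},\qquad q_3=q_4=q_2+D(p_-),\qquad\bar\epsilon=\frac{D(p_+)-D(p_-)}{2(V_1(p_+)-V_2(p_+))}.$$
Then $0<\bar\epsilon=O(\eta)$. In particular, $\epsilon=t\bar\epsilon\le\delta\sqrt{m_1}$ for small $\eta$.

**The 0–1 loss and the proxy.** Consider $\hat w(p_-)$ at budget $0$ and $\hat w(p_+)$ at budget $\epsilon$. In both cases, our choices make the exponents (1) on $O_1$ and $O_2$ equal. As $\eta\to0$, all exponents tend to the values in the table. For small $\eta$, the common exponent of $O_1$ and $O_2$ is therefore the smallest.

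The conditions $u_i\ge R/2$ and $\epsilon\le R/4$ also hold for small $\eta$, since $R=t\varrho$ and $14>37/5$. For large $t$, Lemma 2 applies with $\Gamma=t^{3/2}$. Hence, as $t\to\infty$,
$$w_0\to\hat w(p_-),\qquad w_\epsilon\to\hat w(p_+),\qquad\limsup\|w_\epsilon^{\mathrm P}-\hat w(p_+)\|=O(\eta^{3/2}).$$
The function $\gamma$ is $t\sqrt{46}$-Lipschitz, and $\gamma(\hat w(p_\pm))=\pm10\eta t/\varrho(p_\pm)$. For sufficiently small fixed $\eta$, it follows that $\gamma(w_0)\to-\infty$, while $\gamma(w_\epsilon)$ and $\gamma(w_\epsilon^{\mathrm P})$ tend to $+\infty$.

**The logistic loss.** At either budget, the logistic risk is continuous and coercive, so it has a minimizer. At $v\ne0$, it is at least $\log2$ times the 0–1 training error of $v/\|v\|$ at that budget.

Evaluate it at $t^3\hat w$, where $\hat w$ is the corresponding candidate. A group whose margin after the attack is $U=O(t)$ has expected loss at most
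$$e^{-t^3}+\mathbb E\big[(1+t^3|U+G|)\mathbf 1\{U+G\le1\}\big]\le\exp(-U_+^2/2+O(t)).$$
The minimum logistic risk is thus at most $e^{O(t)}\min_i\pi_i\Psi(u_i)$. For large $t$, every minimizer is nonzero, and its direction has 0–1 training error at most $T$. Lemma 2 gives the same limits as before. ∎

### A.4 Proof of Lemma 4

**The boundary distribution.** Primes refer to $w_\epsilon$. Put $Q=1+c_2\alpha+c_3\beta$ and $a=\sqrt{m_1/Q}$. The margins of $w_0$ are $a(1+\alpha s_2+\beta s_3)$. Lemma 1 gives
$$\nu_s\propto e^{h_2s_2+h_3s_3-Js_2s_3},\qquad h_2=L_2-a^2\alpha,\quad h_3=L_3-a^2\beta,\quad J=a^2\alpha\beta.$$
The distribution $\nu'$ has the same form. With $\tau=1-\epsilon/a'<1$, its parameters are
$$h_2'=L_2-\tau a'^2\alpha',\qquad h_3'=L_3-\tau a'^2\beta',\qquad J'=a'^2\alpha'\beta'.$$

Conditioning on $s_3$ shows that
$$c_2=\tfrac{1+c_3}2\tanh(h_2-J)+\tfrac{1-c_3}2\tanh(h_2+J)=\frac{\sinh2h_2-c_3\sinh2J}{\cosh2h_2+\cosh2J}.$$
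Solving gives $h_2=H(c_2,c_3,J)$, and likewise $h_3=H(c_3,c_2,J)$, where
$$H(c,d,J)=\tfrac12\operatorname{artanh}c+\tfrac12\operatorname{arsinh}\frac{c\cosh2J+d\sinh2J}{\sqrt{1-c^2}}.$$
The same identities hold with primes.

For $c,d\in[0,1)$ and $J\ge0$, the function $H$ is nondecreasing in each argument and concave in $d$. With $Z=c\sinh2J+d\cosh2J\ge d$, we have $\partial_JH=Z/\sqrt{1-d^2+Z^2}$. Since $H(c,d,0)=\operatorname{artanh}c$,
$$d\le\partial_JH\le1,\qquad\operatorname{artanh}c\le H\le\operatorname{artanh}c+J.\tag{5}$$
Concavity in $d$ and (5) imply
$$H(c,d,J)-H(c,td,J)\le(1-t)J\qquad(0\le t\le1).\tag{6}$$

Now set
$$k=\frac{\alpha'}{\alpha}=\frac{c_2'}{c_2},\qquad l=\frac{\beta'}{\beta}=\frac{c_3'}{c_3}<1,\qquad\kappa=\frac{lQ}{Q'},\qquad P=a^2\beta.$$
Then $J=\alpha P$ and $J'=k\kappa J$. Writing $\Delta h_n=h_n'-h_n$,
$$\Delta h_3=P(1-\tau\kappa),\qquad\Delta h_2=\frac\alpha\beta P\Big(1-\frac{\tau\kappa k}{l}\Big).\tag{7}$$
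With $X=c_2\alpha$ and $Y=c_3\beta$, we have $Q=1+X+Y$, $Q'=1+k^2X+l^2Y$ and $lY\le\beta'<1$.

**Step 1: $k>1$.** Suppose not. After exchanging the attributes if necessary, we may assume $l\le k\le1$. Then
$$Q'-klQ=1-kl+k(k-l)X-(k-l)lY\ge(1-k)(1+l)\ge0,$$
so $J'\le J$. Monotonicity and (5) give $\Delta h_3\le-c_2(J-J')$. By (7),
$$1+X\le\kappa(\tau+kX)<\kappa(1+kX).$$
This contradicts
$$\begin{aligned}(1+X)Q'-l(1+kX)Q&=(1+X)\big(1-l+k(k-l)X\big)-lY\big(1-l+(k-l)X\big)\\&\ge(1-k)X\ge0.\end{aligned}$$
Hence $\alpha<\alpha'<1$. Also $Q'-lQ=(1-l)(1-lY)+(k^2-l)X>0$, so $\kappa<1$.

**Step 2: the inequality.** Monotonicity, (5) and (6) give
$$\Delta h_3\le(J'-J)_++(1-1/k)\min\{J,J'\}.$$
If $k\kappa\le1$, this says $1-\tau\kappa\le\alpha(k\kappa-\kappa)\le1-\kappa$, contrary to $\tau<1$. So $J'>J$, and
$$1-\tau\kappa\le\alpha(k\kappa-1/k)\le\alpha(k-1/k).\tag{8}$$
Next, $h_2'\ge H(c_2,lc_3,J)\ge h_2-(1-l)J$ by (6). Substituting (7) gives
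$$k(1-\tau\kappa)\ge k-1+(1-l)(1-\beta').\tag{9}$$
Combining (8) and (9), and using $(1-\alpha)(1-\alpha')\ge0$,
$$(1-l)(1-\beta')\le(k-1)(\alpha+\alpha'-1)\le(k-1)\alpha\alpha'=\alpha'(\alpha'-\alpha).$$

**Step 3: $\beta<\alpha$.** By (9),
$$\Delta h_3>P(1-1/k)>P(\alpha'-\alpha)>J'-J>0.$$
The ratios $\rho_{s_2s_3}=\nu_s'/\nu_s$ therefore satisfy $\rho_{++}>\rho_{+-}$ and $\rho_{-+}>\rho_{--}$.

Suppose that $\Delta h_3\ge\Delta h_2$, so that also $\rho_{-+}\ge\rho_{+-}$. The mass of $\{s_3=1\}$ decreases from $\nu$ to $\nu'$, which forces $\rho_{+-}<1$. The mass of $\{s_3=-1\}$ increases, which then forces $\rho_{--}>1$, and hence $\rho_{-+}>1$. But now the mass of $\{s_2=-1\}$ increases, contrary to $k>1$. Thus $\Delta h_2>\Delta h_3$.

Finally, (5) gives $\Delta h_3\le J'=\kappa\alpha'P<P$, so $\tau>0$. By (7),
$$0<\Delta h_3<\Delta h_2<(\alpha/\beta)\Delta h_3,$$
and therefore $\alpha>\beta$. ∎

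### A.5 Proof of Theorem 5

We keep the notation of A.4 and take $\epsilon>0$. (When $\epsilon=0$, $w_\epsilon$ is $w_0$.)

**(a)** Suppose that $\gamma(w_\epsilon)>\max\{\gamma(w_0),0\}$.

Let $N=2$, and write $c$ and $\beta=cm_2/m_1$ for the spurious coefficient and contribution. Here $Q=1+c\beta$ and $\gamma(w_0)=a(1-\beta)$. The assumption forces $\beta'<1$ and $l=\beta'/\beta<1$. Then $Q'-lQ=(1-l)(1-c\beta')>0$, so $a'^2\beta'<a^2\beta$. This contradicts
$$\operatorname{artanh}c+a^2\beta=L_2=\operatorname{artanh}c'+\tau a'^2\beta'.$$

Let $N=3$, and put $\sigma=\alpha+\beta$. The assumption says
$$\sigma'<1,\qquad1-\sigma<(1-\sigma')\sqrt{Q/Q'}.\tag{10}$$
One contribution must have decreased, say $d=\beta-\beta'>0$. Lemma 4 and $\alpha'<1-\beta'$ give $\beta<\alpha<\alpha'$ and $\alpha'-\alpha>d/\beta$.

On the other hand, $Q-Q'\le Y(1-l^2)\le2d$, so $\sqrt{Q/Q'}\le1+d$. By (10),
$$\alpha'-\alpha=\sigma'-\sigma+d<(2-\sigma')d<(2-\beta)d.$$
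Hence $\beta(2-\beta)>1$, which is impossible.

**(b)** Put $f_a(x)=\Psi(a(1+x))+\Psi(a(1-x))$. Then
$$4(1-B(w_0))=f_a(\alpha+\beta)+f_a(\alpha-\beta).$$
Since $f_a<1$, we have $B(w_0)>1/2$.

If $\alpha'\ge1$, the two groups with $s_2=-1$ have margins with nonpositive sum under $w_\epsilon$. Their errors sum to at least 1, so $B(w_\epsilon)\le3/4$ and the claim follows. The case $\beta'\ge1$ is symmetric.

Otherwise, Lemma 4 gives $\alpha,\beta<1$. Thus $Q<3$ and $a'\le\sqrt{m_1}<2a$. For $|x|,|x'|\le1$, convexity of $\Psi$ on $[0,\infty)$ gives
$$f_a(x)-f_{a'}(x')\le\tfrac12+\Psi(2a)-2\Psi(a')<\tfrac12.$$
This applies to $x=\alpha-\beta$ and $x'=\alpha'-\beta'$. If $\sigma'<1$, then $\sigma<1$ by (a), so it also applies to $x=\sigma$ and $x'=\sigma'$. If $\sigma'\ge1$, then $f_{a'}(\sigma')>1/2$ and the difference is again below $1/2$. Adding the two differences gives $4(B(w_\epsilon)-B(w_0))<1$. ∎

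### A.6 Proof of Lemma 6

**Claim.** *If $T$ is a sum of independent centered variables $Y_j$ with $|Y_j|\le2K$, then*
$$|\mathbb E[T\varphi(T)]|\le CK\,\mathbb E\varphi(T).\tag{11}$$

We may assume $\sigma^2=\operatorname{Var}T>0$. Put $d=\max\{K,1\}$ and $q=\min\{1,d/\sigma\}$. By (2), the distribution functions of $T$ and $\sigma G$ differ by at most $2K/\sigma$. Every interval of length $d$ therefore has probability at most $5q$.

If $\sigma\le15d$, Chebyshev's inequality gives $\mathbb P(|T|\le20d)\ge7/16$. If $\sigma>15d$, then (2) gives
$$\mathbb P(|T|\le20d)\ge(40\varphi(4/3)-4)\,d/\sigma\ge q.$$
In both cases, $\mathbb E\varphi(T)\ge q\varphi(20d)/3$.

For $K\ge1$, splitting the tails into intervals of length $K$ gives
$$\mathbb E[|T|\varphi(T)]\le20K\,\mathbb E\varphi(T)+10qK\sum_{i\ge20}(i+1)\varphi(iK).$$
The sum is at most $C\varphi(20K)$, which proves (11).

For $K<1$, put $h(x)=x\varphi(x)$, so that $\mathbb Eh(\sigma G)=0$. Since $h$ has bounded variation, integration by parts gives $|\mathbb Eh(T)|\le CK/\sigma$. Since $h'''$ is bounded, replacing the $Y_j$ one at a time by Gaussians of the same variance gives
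$$|\mathbb Eh(T)|\le C\sum_j\mathbb E|Y_j|^3\le CK\sigma^2.$$
Thus $|\mathbb Eh(T)|\le CKq$, which proves (11) because $d=1$.

**Leaving out one attribute.** Set $K=m_*/\sqrt{m_1}$, $b=m_1/R-\epsilon$, and $a_j=c_jm_j/R\le K$ for $j\ge2$. Fix $n\ge2$. Under the training distribution, define
$$S=\sum_{j\ne1,n}a_js_j,\qquad g(x)=-\log\mathbb E\varphi(x+S).$$
Let $\mathbb E_\lambda$ denote expectation after tilting by $e^{-\lambda S}$. The signs remain independent under this tilt. The map $\lambda\mapsto\lambda-\mathbb E_\lambda S$ has derivative at least 1, so it has a 1-Lipschitz inverse $\lambda(x)$.

With $\lambda=\lambda(x)$ and $T=S-\mathbb E_\lambda S$, we have $x+S=\lambda+T$ and $\varphi(x+S)\propto e^{-\lambda S}\varphi(T)$. Hence
$$g'(x)=\frac{\mathbb E[(x+S)\varphi(x+S)]}{\mathbb E\varphi(x+S)}=\lambda(x)+\frac{\mathbb E_\lambda[T\varphi(T)]}{\mathbb E_\lambda\varphi(T)}.$$
By (11), $g'$ varies by at most $CK$ on $I=[b-a_n,b+a_n]$.

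The endpoint values are $g'(b\pm a_n)=\mathbb E_\nu[w_\epsilon^\top x_s-\epsilon\mid s_n=\pm1]$. By Lemma 1, their $\nu$-weighted average is $R-\epsilon$. So $|g'-(R-\epsilon)|\le CK$ on $I$.

Finally, $\nu(s_n=\pm1)\propto\exp(\pm L_n-g(b\pm a_n))$. Therefore
$$L_n-\operatorname{artanh}c_n=\tfrac12\int_Ig'=c_nm_n(1-\epsilon/R+\theta_n),$$
with $|\theta_n|\le CK/R\le Cm_*/m_1$. ∎

### A.7 Proof of Theorem 7

Let $\eta=Cm_*/m_1$ be the bound in Lemma 6. If $\eta>1/2$, both claims follow from $\gamma(w_\epsilon)\le\sqrt{m_1}\le2\eta\sqrt{m_1}$ and $B\le1$.

Assume $\eta\le1/2$, and let primes refer to $w_\epsilon$. If $c_n>c_n'$, comparing the two equations for $L_n$ gives $(1-\eta)c_n\le(1+\eta)c_n'$. Consequently
$$c_n\le(1+4\eta)c_n'\quad\text{for all }n,\qquad R\le(1+4\eta)R'.\tag{12}$$

**Worst-group margin.** We may assume $\gamma(w_\epsilon)>0$, so that $\sum_{n\ge2}c_n'm_n<m_1$. By (12) and $\gamma(w_\epsilon)\le\sqrt{m_1}\le R$,
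$$\gamma(w_0)=\frac{m_1-\sum_{n\ge2}c_nm_n}{R}\ge\frac{\gamma(w_\epsilon)}{1+4\eta}-4\eta\sqrt{m_1}\ge\gamma(w_\epsilon)-8\eta\sqrt{m_1}.$$

**Balanced accuracy.** With independent uniform signs,
$$B(w_0)=\mathbb P\Big(RG+\sum_{n\ge2}c_nm_ns_n\le m_1\Big).$$
The variance of the sum is $D^2=R^2+\sum_{n\ge2}c_n^2m_n^2$. Split $RG$ into arbitrarily many identically distributed independent pieces, so that their total third moment tends to zero. The second bound in (2) gives
$$|B(w_0)-\Phi(m_1/D)|\le\frac{Cm_*}{D(1+m_1/D)^3}\le\frac{Cm_*}{m_1}.$$
The same estimate holds for $w_\epsilon$ and $D'$. By (12), $D\le(1+4\eta)D'$. Hence
$$\Phi(m_1/D')-\Phi(m_1/D)\le4\eta\sup_{x>0}x\varphi(x)\le\eta.\qquad∎$$

### A.8 Proof of Theorem 8

**(a) The instance.** Fix $a=K/3\ge1$ and let $n\to\infty$. Put $\sigma=9a^2n$ and $m_1=\sigma(20n-7)$. Take $4n$ scalar spurious features of type I, each of separability $4\sigma$, and $4n$ of type II, each of separability $3\sigma$. Then $m_*/\sqrt{m_1}\to6a/\sqrt5<K$.

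Let $O(i,j)$ be the set of groups with $n+1+i$ flips of type I and $j$ flips of type II, and let $\pi(i,j)$ be its probability. We apply Lemma 2 to $O_1=O(0,0)$ and $O_2=O(-1,1)$. The coefficients of $\hat w(p)$ are
$$c_{\rm I}=\frac12-\frac p{2n},\qquad c_{\rm II}=1-\frac{1-p}{2n}.$$
A flip lowers the margin by $d_{\rm I}=8\sigma c_{\rm I}/R$ or by $d_{\rm II}=6\sigma c_{\rm II}/R$. Direct expansion gives
$$R^2=\sigma\big(36n+4p-19+O(1/n)\big),\qquad\hat w^\top\bar x_1=18an-\tfrac{15}4a+O(1/n),$$
$$d_{\rm I}=2a\Big(1-\frac pn-\frac{4p-19}{72n}\Big)+O(n^{-2}),\qquad d_{\rm II}=3a\Big(1-\frac{1-p}{2n}-\frac{4p-19}{72n}\Big)+O(n^{-2}).$$
For a fixed budget $\epsilon$, it follows that
$$\begin{aligned}u_1d_{\rm I}&=a^2(36n+2-38p)-2a\epsilon+o(1),\\u_1d_{\rm II}&=a^2(54n-24+24p)-3a\epsilon+o(1).\end{aligned}\tag{13}$$
The worst-group margin is
$$\gamma(\hat w(p))=\sigma(2p-1)/R\to a(p-1/2).\tag{14}$$

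Set $p_\pm=1/2\pm1/648$ and $\epsilon=31a/162$. Choose one correlation $\zeta$ for each type so that
$$\xi_{\rm I}:=\log\frac{\pi(-1,0)}{\pi(0,0)}=a^2\big(36n+2-38p_--\tfrac74\big),$$
$$\xi_{\rm II}:=\log\frac{\pi(0,0)}{\pi(0,1)}=a^2\big(54n-24+24p_--\tfrac94\big).$$
The two ratios equal $\frac{(n+1)\zeta_{\rm I}}{3n(1-\zeta_{\rm I})}$ and $\frac{\zeta_{\rm II}}{4n(1-\zeta_{\rm II})}$. Both correlations therefore lie in $(1/2,1)$ for large $n$. By (13),
$$u_1d_{\rm I}-\xi_{\rm I}\to a^2\theta,\qquad u_1d_{\rm II}-\xi_{\rm II}\to a^2(\theta+\tfrac12),\tag{15}$$
where $\theta=7/4$ for $p_-$ at budget $0$, and $\theta=5/4$ for $p_+$ at budget $\epsilon$.

**The two sets dominate the error.** We treat both budgets together. Binomial probabilities are log-concave, so
$$\pi(i,j)\le\pi_1e^{-\xi_{\rm I}i-\xi_{\rm II}j},$$
with equality at $(-1,1)$. The margin on $O(i,j)$ after the attack is $u_1-x$, where $x=id_{\rm I}+jd_{\rm II}$. By (15),
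$$u_1x-\xi_{\rm I}i-\xi_{\rm II}j=b_nx-\kappa_nj,\qquad b_n\to\frac{a\theta}2,\quad\kappa_n\to\frac{a^2(\theta-1)}2>0.$$
Define
$$T_{ij}=\frac{\pi(i,j)\Psi(u_1-x)}{\pi_1\Psi(u_1)}.$$
We use the Mills bounds $u\varphi(u)/(1+u^2)\le\Psi(u)\le\varphi(u)/u$ for $u>0$, and take $n$ large.

If $x>u_1/2$, apply $\Psi(v)\le e^{-\lambda v+\lambda^2/2}$ with $\lambda=u_1/2$ to the numerator. This gives
$$T_{ij}\le3u_1e^{b_nx-u_1x/4}\le e^{-u_1^2/10}.$$
There are at most $(4n+1)^2$ such terms, so their sum tends to zero.

If $x\le u_1/2$, the Mills bounds give $T_{ij}\le3\exp(b_nx-x^2/2-\kappa_nj)$. The sum of this bound over $i\in\mathbb Z$ is $O(e^{-\kappa_nj})$, uniformly in $j$ and large $n$. Dominated convergence now gives
$$\limsup_n\sum_{i,j}T_{ij}\le3\sum_{i\in\mathbb Z,\ j\ge0}e^{a^2\Theta(i,j)},\qquad\Theta(i,j)=\frac{k(\theta-k)-(\theta-1)j}2,\quad k=2i+3j.$$
Since $1<\theta<2$, we have $k(\theta-k)\le0$ for every integer $k\ne1$. If $k=1$, then $j$ is odd and so $j\ge1$. Hence $\Theta\le0$ everywhere, and the last sum is at most $\sum e^{\Theta}\le C$, independently of $a\ge1$.

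The Mills bounds also give $T_{-1,1}\to e^{a^2\Theta(-1,1)}=1$. So the error condition of Lemma 2 holds with an absolute constant $\Gamma$. Its other conditions hold for large $n$, because $u_i\sim R\sim18an$ and $\log|O_i|\le8n\log2$.

**Conclusion of (a).** Lemma 2 puts $w_0$ and $w_\epsilon$ within $C/R$ of $\hat w(p_-)$ and $\hat w(p_+)$ respectively. Since $\|\bar x_1-\bar x_2\|^2=63a^2$, we have $\|\hat w(p_+)-w_0\|=O(a/R)$. As $\epsilon/R\to0$, the proxy is also within $C/R$ of $\hat w(p_+)$ for large $n$.

Every $\|x_s\|$ is at most $2R$. By (14),
$$\gamma(w_0)\le-\frac a{648}+C,\qquad\min\{\gamma(w_\epsilon),\gamma(w_\epsilon^{\mathrm P})\}\ge\frac a{648}-C.$$
Taking $K_0$ large proves (a).

**(b) and (c).** Fix an integer $j\ge1$ and a number $\theta\in(0,1)$. For $m\ge3$, take $m_1=(j-\frac12)m$ and $j^2+1$ spurious features of separability $m$. At first, give $j^2$ of them correlation $\zeta=1$. The proof of Lemma 1 still applies and gives these features coefficient 1.

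Put $M=m_1+j^2m$. The coefficient $c$ and the parameter $L$ of the last feature satisfy
$$\Lambda(c):=\operatorname{artanh}c+\frac{cmM}{M+c^2m}=L+\frac{\epsilon cm}{\sqrt{M+c^2m}}.$$
Since $M>m\ge3$, the function $\Lambda$ is strictly increasing, and $\Lambda'\le m+3\le2m$ on $[0,3/4]$.

Set $\bar c=1/2-\theta/16$, $L=\Lambda(\bar c)$ and $\epsilon=\theta\sqrt{M+m}$. The clean coefficient is $\bar c$. Any robust coefficient $c'$ exceeds $\bar c$, and so $\Lambda(c')-\Lambda(\bar c)\ge\theta m/4$. It follows that $c'\ge1/2+\theta/16$.

Let $S$ be the sum of the first $j^2$ spurious signs. The margins are
$$\frac mR\Big(j+S-\frac12+cs_N\Big),$$
and $j+S$ is even. If $j+S\ne0$, the clean and robust margins have the same sign. If $j+S=0$, the clean margin is negative, while the robust margin is positive exactly when $s_N=1$. All margins diverge in absolute value as $m\to\infty$. Under uniform signs, therefore,
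$$B(w_\epsilon)-B(w_0)\to\tfrac12\,\mathbb P(S=-j).$$

For $j=1$, we have $N=3$ and the limit is $1/4$. In general, Stirling's formula shows that the limit is at least an absolute constant times $1/j$. Choosing $j=\lceil1/\rho+1/2\rceil$ gives $m_*\le\rho m_1$ and a gain of order $\rho$.

Finally, fix a large $m$ and replace each $\zeta=1$ by a value just below 1. As these values tend to 1, the objectives converge uniformly on the unit sphere. Their minimizers accumulate only at minimizers of the limiting objectives. Since $B$ is continuous, the gain persists up to an arbitrarily small loss. ∎
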